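# Two Guesses Suffice: Selecting Code with Plausible Tests under Positively Dependent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Generated programs are often ranked by running them on generated tests, which may themselves be wrong. The Bayes-optimal strategy behind $\mathcal B^4$ assumes that an incorrect program errs independently on different tests, and the dependent case was left open. We treat this case for positive dependence. Programs are sampled independently, and each is correct with probability $\theta$. Correct programs behave alike. The errors of an incorrect program satisfy the FKG inequality, but their law is otherwise arbitrary and unknown.

Let $\rho$ bound the probability of any one pass/fail pattern. Fix $\rho\in(0,1)$, let $\theta\to0$, and suppose that almost all programs showing the correct pattern are correct. We prove that the number of programs needed has a sharp threshold at
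$$N^*=\frac{\ln(1/\theta)}{\theta\ln(1/\rho)}.$$
With $(1+\varepsilon)N^*$ programs, a polynomial-time strategy that knows only $\rho$ and $\varepsilon$ returns two of them, and one is correct with probability tending to 1. A single trusted test label tells which. With $(1-\varepsilon)N^*$ programs, every strategy fails on some instance with *independent* errors, even given $\theta^{-\varepsilon/3}$ guesses and as many labels. Thus positive dependence does not raise the worst-case cost of selection.

We also show that one guess without labels cannot suffice in general, and that $\mathcal B^4$, CodeT, MaxPass and MBR-exec can all rank the correct programs last. The results are theoretical; we report no experiments.

## 1 Introduction

A code model that rarely solves a task will still solve it if sampled often enough. The difficulty is to recognize the correct sample. Without trusted tests, one usually generates tests too, and selects a solution from the matrix of passes and failures [2, 3, 4].

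Chen et al. [1] gave this problem a probabilistic model, derived its optimal Bayesian strategy, and approximated that strategy by $\mathcal B^4$. In their model an incorrect solution passes or fails each test independently. They note that solutions with similar faults can have positively correlated outcomes, and leave that case to future work. Later guarantees for label-free selection also rest on conditional independence, of all the tests [5] or of every three [6].

Dependence is central to the problem. With many independent noisy tests, incorrect solutions almost never repeat one another, so any repeated behaviour is the correct one. Shared bugs instead create large clusters of identical incorrect solutions.

**An example.** There are three tests, and the third is incorrect. Correct solutions make up 4% of the samples and produce the pattern $110$. Every incorrect solution shares the misreading behind the third test and passes it. It also fails each of the first two tests independently with probability $1/2$. So $111$, $101$, $011$ and $001$ each make up 24% of the samples. Counting solutions or passed tests favours $111$.

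The matrix nevertheless points to $110$. The patterns $110$ and $111$ disagree only on the third test. The solutions that side with $110$ on that test agree with it everywhere, while those that side with $111$ are scattered over four patterns. When errors attract one another, a wrong verdict tends to come with further mistakes. We turn this observation into a strategy with optimal sample complexity.

Our contributions are as follows. All assume independently sampled solutions and identical behaviour of the correct ones.

- **Strategy.** We give a polynomial-time strategy, PureDuel, with an error bound that holds for every positively associated law of errors. The bound does not depend on the number of tests or on how many are correct (Theorem 1).
- **Sharp threshold.** When solutions showing the correct pattern are almost all correct, we determine the minimax number of solutions, including its leading constant. The worst case already occurs in the independent model of [1] (Theorem 2).
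- **Matching coverage.** Suppose that $\rho$ and the share of incorrect solutions within the correct pattern are both polynomially small in $\theta$. Then two guesses need only $O(1/\theta)$ solutions, the order needed for a correct solution to appear at all (Theorem 3).
- **Separations.** The second guess is necessary (Theorem 4). Assuming only independence of every three tests can raise the cost from $O(1/\theta)$ to $\theta^{-2+o(1)}$ (Theorem 5). Four existing strategies can fail however many solutions they receive (Theorem 6).

## 2 Preliminaries

**Notations.** We write $[M]=\{1,\dots,M\}$. For $a,b\in\{0,1\}^M$, $D(a,b)$ is the set of coordinates where they differ. The passing matrix has rows $\mathbf e_1,\dots,\mathbf e_N\in\{0,1\}^M$, with $e_{ij}=1$ when solution $i$ passes test $j$. For $F\subseteq\{0,1\}^M$, $n(F)$ is the number of rows in $F$, and
$$\hat P(F)=n(F)/N,\qquad \widehat{\mathrm{Cov}}(F,G)=\hat P(F\cap G)-\hat P(F)\hat P(G).$$
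The solutions with row $a$ form the *consensus set* of $a$.

### 2.1 Problem Definition

The tests are fixed. The unknown vector $y\in\{0,1\}^M$ has $y_j=1$ when test $j$ is correct.

**Assumption 1 (Consistency and sampling).** Solutions are independent, and each is correct with probability $\theta\in(0,1)$. A correct solution has row $y$. The row of an incorrect solution has an unknown law $Q$. Hence the rows are i.i.d. with law
$$P=\theta\,\delta_y+(1-\theta)\,Q .$$

Call an event *$a$-closed* if its vectors remain in it when any of their coordinates are changed to agree with $a$. Unions and intersections of $a$-closed events are $a$-closed. A $y$-closed event is one that can only be helped by making fewer errors.

**Assumption 2 (Positive dependence).** For all $y$-closed events $F$ and $G$,
$$Q(F\cap G)\ge Q(F)\,Q(G).\tag{1}$$

Equivalently, the error vector $\mathbf e\oplus y$ of an incorrect solution is *associated* [11]. An error means failing a correct test or passing an incorrect one.

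Independent variables are associated, and so are nondecreasing functions of associated variables [11, 12]. Assumption 2 therefore covers the following cases.

- The model of [1], where an incorrect solution independently passes correct tests with probability $\theta_1$ and incorrect tests with probability $\theta_0$. Each test may also have its own rate.
- Any number of independently occurring bugs, each causing errors on its own set of tests. The sets may overlap arbitrarily, and a bug may be present in every incorrect solution.
- Errors that are independent given a real-valued skill of the solution and become less likely as the skill grows.
- Unions of independent error sets of these kinds, with any duplication of tests.

Let $\mathcal P(\theta,\rho,\eta)$ be the class of instances, with any $M$, that satisfy both assumptions and
$$\max_w P(w)\le\rho,\qquad \Pr(\text{incorrect}\mid \text{row}=y)=\frac{(1-\theta)Q(y)}{P(y)}\le\eta .$$
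Here $\rho<1$ measures diversity, and may be far larger than $\theta$. The parameter $\eta<1$ measures the incompleteness of the tests. It limits even a strategy that is told $y$, since solutions with the same row cannot be told apart.

A strategy with $L$ guesses returns at most $L$ vectors, and *succeeds* if $y$ is among them. Given the matrix, each solution with row $y$ is correct with probability at least $1-\eta$. So if we submit one solution from each returned consensus set, Pass@$L$ is at least $1-\eta$ times the success probability.

A *trusted label* reveals one coordinate of $y$. Two guesses and one label give the same guarantee for Pass@1: ask about any test on which the two guesses differ.

### 2.2 Existing Strategies

Write $|a|$ for the number of ones in $a$. MaxPass scores the consensus set of $a$ by $|a|$, MBR-exec by $n(a)$, and CodeT by $n(a)|a|$ [1, 2, 3].

For $\mathcal B^4$, let $E_1$ and $E_0$ be the entries of the other rows on the tests that $a$ passes and fails, and let $n_1,n_0$ be their sums. Its score is
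$$\mathrm B(n_1+\alpha_1,|E_1|-n_1+\beta_1)\,\mathrm B(n_0+\alpha_0,|E_0|-n_0+\beta_0)\,\mathrm B(n(a)+\alpha_x,N-n(a)+\beta_x)\,\mathrm B(|a|+\alpha_y,M-|a|+\beta_y),$$
where $\mathrm B$ is the Beta function and the hyperparameters are positive.

We address four research questions (RQs).

- *RQ1: Can $y$ be found efficiently without knowing the form of the dependence?*
- *RQ2: How many solutions are needed, and does dependence increase that number?*
- *RQ3: Is a second guess necessary, and could low-order independence replace Assumption 2?*
- *RQ4: Do existing strategies have such a guarantee?*

## 3 Methodology

Our strategy eliminates consensus sets in pairwise duels. We describe a duel first and then the choice of pairs. All proofs are in the Appendix.

### 3.1 Comparing Two Consensus Sets

For $a\ne b$, define the *interval* and the *cone*
$$I(a,b)=\{w: w\text{ agrees with }a\text{ outside }D(a,b)\},\qquad C(a,b)=\{w: w\text{ agrees with }a\text{ on }D(a,b)\}.$$
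The interval is symmetric in $a$ and $b$. The cone $C(a,b)$ contains the rows that side with $a$ on every disputed test. Note that $I(a,b)\cap C(a,b)=\{a\}$.

The *purity* of $a$ against $b$ is $n(a)/n(C(a,b))$, and a duel is won by the purer vector. In the population, impurity is measured by the odds
$$\omega(a,b)=P\big(C(a,b)\setminus\{a\}\big)/P(a).$$

**Lemma 3.1 (Purity gap).** *Take an instance in $\mathcal P(\theta,\rho,\eta)$. If $z\neq y$, $P(z)>0$ and $P(I(y,z))\le u$, then*
$$\omega(z,y)\ge\frac{1-u}{u}\qquad\text{and}\qquad \omega(y,z)\le\eta\,\omega(z,y).$$

Thus $y$ has a clear advantage over any rival with which it spans a light interval, however frequent that rival is.

### 3.2 Choosing the Pair

We always play the pair with the lightest interval. Two deterministic lemmas show that this interval is light enough. The first applies while many vectors remain.

**Lemma 3.2 (Packing).** *Let $\nu$ be a probability measure on $\{0,1\}^M$ whose atoms are at most $r$. Among any $\ell\ge2$ distinct vectors, some pair has $\nu(I(a,b))\le r+3/\ell$.*

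For the last few vectors we use an *audit*. Given $a,b,c$, let $\mu$ be their coordinatewise majority. Let $G_a$ be the event that a row agrees with $\mu$ on $D(a,\mu)$, and define $G_b,G_c$ likewise. Put $\xi=2\sqrt{\ln N/N}$. We say that $a$ *passes against* $(b,c)$ if
$$\widehat{\mathrm{Cov}}\big(G_b,\,I(a,b)\big)\ge-3\xi\qquad\text{and}\qquad\widehat{\mathrm{Cov}}\big(G_a,\,I(a,b)\cup I(a,c)\big)\le3\xi .\tag{2}$$
When $a=y$, these are empirical versions of (1).

**Lemma 3.3 (Triples).** *If each of three distinct vectors $a,b,c$ passes against the other two, in both orders, then*
$$\hat P(I(a,b))\;\hat P(I(a,c))\;\hat P(I(b,c))\le\hat P(\mu)+12\xi .$$

So any three audited vectors span a light interval, unless one pattern dominates the sample. Two vectors need not, which is why we stop at two.

### 3.3 The Algorithm and Its Error Bound

**Algorithm 1 (PureDuel).**

*Input:* the passing matrix, integers $m\ge2$ and $L\ge2$, and a set $S$ of allowed vectors (by default, all).

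1. **Filter.** The candidates are the vectors $a\in S$ with $n(a)\ge m$.
2. **Audit.** Remove each candidate that fails (2) against some ordered pair of other candidates from Step 1.
3. **Duel.** While more than $L$ candidates remain, take the pair minimizing $\hat P(I(a,b))$ and remove the less pure one. Break ties arbitrarily.
4. Return the remaining candidates.

The running time is polynomial in $N$ and $M$.

**A running example.** Consider the example of Section 1 at its population frequencies. The vector $y=110$ has purity 1 against every rival. Against $y$, the vector $111$ has purity $1/4$, while $101$ and $011$ have purity $1/2$. The opposite vector $001$ has purity 1 and would tie. Its interval with $y$ is the whole cube, so this pair is not chosen while a third candidate remains.

To state the bound, define for $\lambda,x>0$
$$J(\lambda,x)=\int_\lambda^x\frac{t-\lambda}{t(1+t)}\,dt=\lambda\ln\frac\lambda x+(1+\lambda)\ln\frac{1+x}{1+\lambda},$$
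and set $J(\lambda,0)=\infty$. For $u\in(0,1)$, put $o=(1-u)/u$ and
$$R(u,\eta)=\sup_{\eta o<\lambda<o}\min\{J(\lambda,o),\,J(\lambda,\eta o)\}.$$

**Theorem 1 (Error bound).** *Take an instance in $\mathcal P(\theta,\rho,\eta)$ and $N\ge7$. Let $S$ be a fixed set containing $y$, and let $K=\min\{N,|S|\}$. Suppose that*
$$\min\Big\{(\rho+16\xi)^{1/3},\ \rho+\frac{3}{L+1}+2\xi\Big\}\le u<1 .$$
*Then PureDuel fails with probability at most*
$$\Pr\big(\mathrm{Bin}(N,\theta)<m\big)+\frac{14}{N^2}+4K\exp\big(-(m-1)R(u,\eta)\big).$$

**Lemma 3.4 (The exponent).** *Let $g(s)=(1+s)\ln(1+s)-s\ln s$.*

*(i) Always $R(u,\eta)\ge(1-\eta)^2(1-u)/8$.*

*(ii) If $s\in(0,1]$ and $\eta\le u^{1+1/s}$, then $R(u,\eta)\ge\ln(1/u)-g(s)$.*

Note that $g(1)=\ln4$ and that $g(s)\to0$ as $s\to0$.

> **Answer to RQ1:** Yes, up to two guesses. Under Assumptions 1 and 2, PureDuel has an error bound that depends on the instance only through $\theta$, $\rho$ and $\eta$.

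## 4 Theoretical Analysis

### 4.1 The Number of Solutions Needed

Write $H=\ln(1/\rho)$ and $N^*=\ln(1/\theta)/(\theta H)$. Our main result is the following.

**Theorem 2 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$ and $H_0>0$, and let $\theta\to0$. Allow $\rho$ and $\eta$ to depend on $\theta$, subject to*
$$H\ge H_0,\qquad H=o\big(\ln(1/\theta)\big),\qquad \ln(1/\eta)/H\to\infty .$$
*For fixed $\rho$, these conditions say only that $\eta\to0$. The value $\eta=0$ is allowed.*

*(a) If $N\ge(1+\varepsilon)N^*$, a polynomial-time strategy with two guesses and no labels succeeds with probability tending to 1, uniformly over $\mathcal P(\theta,\rho,\eta)$. It uses only $\rho$, $\varepsilon$ and $H_0$.*

*(b) If $N\le(1-\varepsilon)N^*$, take any strategy with at most $\theta^{-\varepsilon/3}$ guesses and at most $\theta^{-\varepsilon/3}$ adaptively chosen trusted labels. Its worst-case success probability over $\mathcal P(\theta,\rho,0)$ tends to 0. This holds already on instances of the independent model of [1], with all parameters known.*

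The strategy in (a) runs PureDuel twice, on disjoint rows. The first run produces a list of size $O(1/\rho)$. The second uses a small reserve of fresh rows to cut that list to two.

Crossing $N^*$ therefore lowers the number of trusted labels needed for one correct answer from a power of $1/\theta$ to one. Because the hard instances are independent, enlarging the model of [1] to all associated laws leaves the threshold unchanged.

The next theorem covers incomplete tests and very diverse samples.

**Theorem 3 (Other regimes).** *Run PureDuel with $L=2$.*

*(a) For any $\rho,\eta<1$, let $m=1+\Big\lceil\frac{2048\ln N}{(1-\eta)^2(1-\rho)}\Big\rceil$. If $N\ge 2m/\min\{\theta,1-\rho\}$, the failure probability on $\mathcal P(\theta,\rho,\eta)$ is at most $15/N^2$.*

*(b) Fix $\tau\in(0,1]$ and $\delta\in(0,1)$. Let $m=1+\lceil16/\tau\rceil$ and $N=\big\lceil\max\{2m,\,8\ln(2/\delta)\}/\theta\big\rceil$. For all sufficiently small $\theta$, the failure probability on $\mathcal P(\theta,\theta^\tau,\theta^\tau)$ is at most $\delta$.*

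By (a) and Theorem 2(b), the sample complexity is $\Theta(\theta^{-1}\ln(1/\theta))$ for every fixed $\rho\in(0,1)$ and $\eta<1$.

In (b), a bounded expected number of correct solutions is enough, although incorrect clusters may be $\theta^{\tau-1}$ times larger than the correct one. Even a perfect verifier needs about $\ln(1/\delta)/\theta$ solutions for one of them to be correct.

> **Answer to RQ2:** In the regime of Theorem 2, $(1+o(1))N^*$ solutions are necessary and sufficient, with or without positive dependence.

### 4.2 What Cannot Be Relaxed

**Theorem 4 (One guess is not enough).** *Let $\theta\le1/2$ and $\rho\ge\theta$. There are two instances in $\mathcal P(\theta,\rho,0)$ with the same $P$ and different $y$. Hence, for every $N$, a strategy with one guess and no labels succeeds with probability at most $1/2$ on one of them.*

Moment methods assume instead that every three tests are conditionally independent [6, 7]. That assumption costs almost quadratically more solutions.

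**Theorem 5 (Triplet independence is not enough).** *For small $\theta$, let $M=\lceil2\log_2(1/\theta)\rceil$ and $A=\lfloor1/(4\theta M^3)\rfloor$. There are $A$ instances that satisfy Assumption 1 with $\rho,\eta\le2\theta$, and in which any three tests are independent under $Q$, with the following property. If $N\le\theta^{-2}/M^3$, every strategy with $L$ guesses and no labels has success probability at most $3\sqrt{L/A}$ on one of them.*

For the same $\rho$ and $\eta$, Theorem 3(b) needs only $O(1/\theta)$ solutions under Assumption 2.

> **Answer to RQ3:** A second guess or a label is necessary. Triplet independence cannot replace Assumption 2 at the same sample size.

### 4.3 Existing Strategies

**Theorem 6 (Failure of existing scores).** *For every $\theta\le1/20$ there is an instance in $\mathcal P(\theta,4\theta,0)$, with more than $1/(4\theta)$ incorrect patterns, that has the following property. Almost surely, for all large $N$, MaxPass, MBR-exec, CodeT and $\mathcal B^4$ with any fixed hyperparameters rank the correct consensus set last.*

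For small $\theta$, PureDuel handles these instances with two guesses and $O(1/\theta)$ solutions, by Theorem 3(b).

> **Answer to RQ4:** No. Each of these four strategies can fail under Assumption 2, even with unlimited samples and $1/(4\theta)$ guesses.

## 5 Discussion

### 5.1 Limitations

**Assumption 2.** Association is much weaker than independence, but real matrices can violate it. Two incorrect assertions about one input may be mutually exclusive. A program that always crashes avoids every incorrect test for the same reason that it fails every correct one. We give no guarantee in such cases.

Small $\eta$ is a further restriction. If $z$ and $z'$ have disjoint error sets, then $I(y,z)\cap I(y,z')=\{y\}$, so (1) gives $Q(y)\ge Q(z)Q(z')$. Theorem 2 therefore requires frequent incorrect patterns to share an error. Theorem 3(a) does not.

**Mixtures.** The results do not extend to mixtures of two associated laws. Let $P$ be uniform on the vectors $1^i0^{M-i}$, $0\le i\le M$, and let $\theta=1/(M+1)$. Whichever vector is taken as $y$, the other error vectors form at most two chains, and every law on a chain is associated. So all $1/\theta$ vectors are indistinguishable.

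**Leading constant.** For fixed $\eta>0$ we determine the order of the sample complexity but not its constant.

### 5.2 Threats to Validity

We have not measured how closely real passing matrices satisfy Assumption 2. The threshold is asymptotic, and the finite-sample constants are not optimized. We make no claim that PureDuel beats $\mathcal B^4$ on current benchmarks, where $N$ is about 100.

## 6 Related Work

**Selection with generated tests.** The problem and Assumption 1 come from Chen et al. [1], and consensus sets from earlier clustering methods [2, 3, 4]. Cai [10] studies exact inference, asymptotic failure and ambiguity within the model of [1]. Menet et al. [9] compare the signal-to-noise ratios of selection scores. ACES [5] weights tests by leave-one-out agreement and has guarantees under conditional independence. FUSE [6] transforms verifier scores to approach triplet independence and then applies the method of [7]. These last two works allow correct solutions to disagree, which we do not.

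**Aggregation without labels.** Recovering an unknown answer key goes back to Dawid and Skene [13] and Batchelder and Romney [14]. Jaffe et al. [8] allow dependence within latent groups of classifiers. The closest setting to ours is that of Awasthi et al. [15], where an $\alpha$ fraction of labelers is perfect and the rest are arbitrary. Their PAC learner uses up to $2/\alpha$ trusted labels. For our selection problem, positive dependence brings the number of labels down to one. The surprisingly popular method [16] can also recover a minority answer, but it elicits additional predictions from respondents.

**Positive dependence.** Inequality (1) is classical [11, 12, 17]. Coincident failures of programs were modelled by Eckhardt and Lee [18] and observed by Knight and Leveson [19]. Holland and Rosenbaum [20] study association in latent-skill models.

Two ideas used here have clear predecessors. Orienting variables so that they become positively dependent appears in work on signed total positivity [21]. Lemma 3.3 is in the spirit of the fact that uncorrelated associated variables are independent [22]. The exponential tilting and change-of-measure arguments are standard. To our knowledge, the purity duel and the threshold are new.

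## 7 Conclusion and Future Work

When errors are positively associated, the correct consensus set can be narrowed down to two candidates without labels and without a model of the bugs. In the regime of Theorem 2, this takes no more solutions than the worst independent instance requires. It remains to find the sharp constant for fixed $\eta>0$, to tolerate a few clusters that violate association, and to test the assumption on generated code.

## Appendix: Proofs

We first note that $P$ also satisfies (1). Nonempty $y$-closed events $F,G$ contain $y$, so
$$\mathrm{Cov}_P(F,G)=(1-\theta)\,\mathrm{Cov}_Q(F,G)+\theta(1-\theta)\big(1-Q(F)\big)\big(1-Q(G)\big)\ge0.\tag{3}$$

### A.1 Proof of Lemma 3.1

Let $I=I(y,z)$ and $q=Q(I)$. Since $z\in I$, we have $q>0$. Since $y\in I$, we have $q\le P(I)\le u$.

The events $I$ and $C(y,z)$ are $y$-closed, and so is the complement of $C(z,y)$. By (1),
$$Q(z)\le q\,Q(C(z,y)),\qquad Q(y)\ge q\,Q(C(y,z)).$$
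Away from $y$ we have $P=(1-\theta)Q$. The first inequality therefore gives $\omega(z,y)\ge(1-q)/q\ge(1-u)/u$. The second gives
$$\omega(y,z)\le\frac{(1-\theta)Q(y)}{P(y)}\cdot\frac{1-q}{q}\le\eta\,\omega(z,y).\qquad\square$$

### A.2 Proof of Lemma 3.2

Suppose that every pair has $\nu(I(a,b))>r+3/\ell$. Split the vectors recursively by the value of a coordinate, as long as some coordinate leaves at least two vectors on each side. The final parts have at least two vectors each and lie in disjoint subcubes.

Consider a final part with $k$ vectors. In every coordinate, one of the two values is taken by at most one of these vectors. Let $v$ take the other value in each coordinate. The sets $D(a,v)$, for $a$ in the part, are then pairwise disjoint. Hence, for $a\ne b$ in the part,
$$I(a,b)=\{w: D(w,v)\subseteq D(a,v)\cup D(b,v)\}.$$

Choose $\lfloor k/2\rfloor$ disjoint pairs from the part. Their sets $I(a,b)\setminus\{v\}$ are disjoint, lie in the part's subcube, and each have mass greater than $3/\ell$. So that subcube has mass greater than $3\lfloor k/2\rfloor/\ell\ge k/\ell$. Summing over the parts gives total mass greater than 1, a contradiction. $\square$

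### A.3 Proof of Lemma 3.3

The sets $D(a,\mu)$, $D(b,\mu)$, $D(c,\mu)$ are disjoint, and the three vectors agree on all remaining coordinates. Let $G_0$ be the event that a row agrees with them on those coordinates. Put
$$U=I(a,b)=G_0\cap G_c,\qquad V=I(a,c)=G_0\cap G_b,\qquad W=I(b,c)=G_0\cap G_a .$$

The first condition in (2), applied to $b$ and to $c$, gives $\widehat{\mathrm{Cov}}(G_a,U)\ge-3\xi$ and $\widehat{\mathrm{Cov}}(G_a,V)\ge-3\xi$. The second condition, applied to $a$, gives $\widehat{\mathrm{Cov}}(G_a,U\cup V)\le3\xi$. Since $\mathbf 1_{U\cap V}=\mathbf 1_U+\mathbf 1_V-\mathbf 1_{U\cup V}$ and $G_a\cap U\cap V=\{\mu\}$,
$$\hat P(\mu)\ge\hat P(G_a)\,\hat P(U\cap V)-9\xi .$$

Next, $U\cap V=G_b\cap U$. The first condition, applied to $a$, gives $\hat P(U\cap V)\ge\hat P(G_b)\hat P(U)-3\xi$. Finally, $G_a\supseteq W$ and $G_b\supseteq V$. Hence $\hat P(\mu)\ge\hat P(W)\hat P(V)\hat P(U)-12\xi$. $\square$

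### A.4 Proof of Lemma 3.4

(i) Take $\lambda=(1+\eta)o/2$. For $t\le o$ we have $t(1+t)\le o(1+o)$. So both integrals are at least
$$\frac{((1-\eta)o/2)^2}{2\,o(1+o)}=\frac{(1-\eta)^2(1-u)}{8}.$$

(ii) We may assume that $\ln(1/u)>g(s)$. Note that $1+o=1/u$ and $\eta o\le u^{1/s}$. Thus both $\ln(1+o)$ and $s\ln(1/(\eta o))$ are at least $\ln(1/u)$.

Since $g(s)\ge\ln(1+s)$ and $g(s)\ge s\ln(1/s)$, it follows that $\eta o<s<o$. So $\lambda=s$ is admissible. Now
$$J(s,x)=(1+s)\ln(1+x)-s\ln x-g(s)\ge\max\{\ln(1+x),\ s\ln(1/x)\}-g(s).$$
Apply this at $x=o$ and at $x=\eta o$. $\square$

### A.5 Proof of Theorem 1

**Step 1: a tail bound.** In any fixed number of i.i.d. trials, let $X$ and $B$ count two disjoint outcomes with probabilities $p>0$ and $px$. For $k\ge1$, we claim that
$$\begin{aligned}\Pr\big(X\ge k,\ B\le\lambda(X+1)\big)&\le\exp\big(1-kJ(\lambda,x)\big)&&\text{if }0<\lambda<x,\\ \Pr\big(X\ge k,\ B\ge\lambda X\big)&\le\exp\big(-kJ(\lambda,x)\big)&&\text{if }\lambda>x.\end{aligned}\tag{4}$$

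The case $x=0$ is trivial. Otherwise let $t_1=(1+x)/(1+\lambda)$ and $t_2=\lambda t_1/x$. Then $t_1+xt_2=1+x$, so $\mathbb E[t_1^Xt_2^B]=1$. Also $\ln t_1+\lambda\ln t_2=J(\lambda,x)\geq0$.

If $\lambda>x$, then $t_2>1$, and on the second event $t_1^Xt_2^B\ge\exp(kJ)$.

If $\lambda<x$, then $\lambda/(1+\lambda)<t_2<1$, so $\lambda\ln t_2\ge-1$. On the first event, $t_1^Xt_2^B\ge\exp(kJ-1)$.

Markov's inequality now gives (4).

**Step 2: $y$ wins every duel with a light interval.** Call $z\ne y$ *bad* if all of the following hold:

- $z\in S$ and $P(I(y,z))\le u$;
- $n(y)\ge m$ and $n(z)\ge m$;
- $z$ is at least as pure against $y$ as $y$ is against $z$.

Fix $z$ with $P(z)>0$ and $P(I(y,z))\le u$, and fix $\lambda\in(\eta o,o)$. Put $\sigma=\omega(z,y)/o$. By Lemma 3.1, $\sigma\ge1$ and $\omega(y,z)\le\sigma\eta o$. If $z$ is bad, then
$$n\big(C(z,y)\setminus\{z\}\big)\le\sigma\lambda\,n(z)\qquad\text{or}\qquad n\big(C(y,z)\setminus\{y\}\big)\ge\sigma\lambda\,n(y).$$

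The integral defining $J$ has two monotonicity properties. First, $J(\lambda,x)$ grows as $x$ moves away from $\lambda$. Second,
$$J(\sigma\lambda,\sigma x)=\int_\lambda^x\frac{\sigma(t-\lambda)}{t(1+\sigma t)}\,dt\ge J(\lambda,x).$$
So in (4), with threshold $\sigma\lambda$, the two events have exponents at least $J(\lambda,o)$ and $J(\lambda,\eta o)$.

Apply (4) with $k=m-1$ and optimize over $\lambda$. Since $1+\exp(1)<4$,
$$\Pr(z\text{ is bad})\le4\exp\big(-(m-1)R(u,\eta)\big).$$
The same bound holds conditionally on $\mathbf e_i=z$. To see this, apply (4) to the other $N-1$ rows. For the first event $X=n(z)-1$, which is why (4) allows $X+1$. The second event does not involve row $i$.

A union bound, over $z\in S$ or over the rows, shows that a bad vector exists with probability at most $4K\exp(-(m-1)R(u,\eta))$.

**Step 3: empirical accuracy.** For indices $i,j$, consider the triple $(y,b,c)=(y,\mathbf e_i,\mathbf e_j)$, which need not be distinct. Consider the seven events
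$$\{b\},\quad I(y,b),\quad G_b,\quad G_b\cap I(y,b),\quad G_y,\quad I(y,b)\cup I(y,c),\quad G_y\cap\big(I(y,b)\cup I(y,c)\big),$$
where $I(y,y)=\{y\}$.

Condition on rows $i$ and $j$, and apply Hoeffding's inequality to the other rows. Except with probability $2N^{-4}$, a given one of these events $F$ satisfies
$$|\hat P(F)-P(F)|\le\sqrt{2\ln N/N}+2/N\le\xi,$$
where the last step uses $N\ge7$. All these bounds hold together except with probability $14/N^2$.

**Step 4: conclusion.** Suppose that $n(y)\ge m$, that no vector is bad, and that the bounds of Step 3 hold. Then $y$ passes the filter.

For any candidates $b,c$, the events $G_b$, $I(y,b)$ and $I(y,b)\cup I(y,c)$ are $y$-closed, as is the complement of $G_y$. By (3), the population covariances in (2) are nonnegative and nonpositive, respectively. The empirical covariances are within $3\xi$ of them, so $y$ passes the audit.

Every atom of $\hat P$ is at most $\rho+\xi$. At each duel, at least $L+1\ge3$ audited candidates remain. By Lemmas 3.3 and 3.2, the chosen interval $I$ satisfies
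$$\hat P(I)^3\le\rho+13\xi\qquad\text{and}\qquad\hat P(I)\le\rho+\xi+\frac3{L+1}.$$
If $y$ is in the duel, Step 3 gives $P(I)\le\hat P(I)+\xi$ and $P(I)^3\le\hat P(I)^3+3\xi$. Hence $P(I)\le u$. Its rival is not bad, so $y$ wins strictly and is never removed.

Finally, $n(y)$ is at least the number of correct solutions, which has law $\mathrm{Bin}(N,\theta)$. Adding the three exceptional probabilities proves the theorem. $\square$

### A.6 Proof of Theorem 2(a)

Put $k=\ln N/H$. We have $\ln N^*=(1+o(1))\ln(1/\theta)$, and $N/\ln N$ is increasing. Therefore
$$k\to\infty,\qquad N\theta\ge(1+\varepsilon-o(1))\,k .$$

Fix $s\in(0,1]$ with $\ln(1+2s)+g(s)\le\varepsilon H_0/10$. For small $\theta$ we have $\eta\le\rho^{1+1/s}$.

Split the rows into a second batch of size $N_2=\lfloor\varepsilon N/4\rfloor$ and a first batch of size $N_1=N-N_2$. Then
$$N_1\theta\ge(1+\varepsilon/2-o(1))\,k,\qquad N_2\theta\ge(\varepsilon/4-o(1))\,k.$$
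In each batch $\xi\le\theta^{1/2-o(1)}$, whereas $\rho=\theta^{o(1)}$. So $\xi=o(\rho)$.

**First run.** On the first batch, use $m_1=\lfloor(1+\varepsilon/4)k\rfloor$ and $L_1=\lceil3/(s\rho)\rceil$. For small $\theta$, Theorem 1 applies with $u=(1+2s)\rho<1$. Lemma 3.4(ii) gives $R\ge(1-\varepsilon/10)H$, so
$$(m_1-1)R\ge(1+\varepsilon/8-o(1))\ln N .$$
The third term of Theorem 1 therefore tends to 0. So does the first, by Chebyshev's inequality, and so does the second. The output $S$ thus contains $y$ with probability $1-o(1)$, and $|S|\le4\exp(H)/s$.

**Second run.** Condition on the first batch and on $y\in S$. On the second batch, use the allowed set $S$, $m_2=\lfloor\varepsilon k/8\rfloor$ and $L=2$.

Since $\xi=o(\rho)$ and $H\ge H_0$, eventually $\rho+16\xi\le\rho^{3/4}$. So Theorem 1 applies with $u=\rho^{1/4}$. Lemma 3.4(ii) gives $R\ge H/4-g(s)\ge H/8$. The failure probability is at most
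$$o(1)+\frac{16}{s}\exp\Big(H-\frac{(m_2-1)H}{8}\Big),$$
which tends to 0 because $m_2\to\infty$ and $H\ge H_0$. All bounds are uniform over the class. $\square$

### A.7 Proof of Theorem 2(b)

Let $M=1+\lceil H/\theta\rceil$. In instance $j\in[M]$, the vector $y$ is the unit vector $v_j$. An incorrect solution fails test $j$ and passes each other test independently with probability $\theta$. This is the model of [1] with $\theta_1=0$ and $\theta_0=\theta$.

Put $\rho'=(1-\theta)^{M-1}$, so that $\rho'\le\rho$. For small $\theta$, every atom is at most $\max\{\theta,\rho'\}\le\rho$. Also $Q(y)=0$. So the instance lies in $\mathcal P(\theta,\rho,0)$.

**Removing labels.** Simulate the strategy while answering "incorrect" to every query. List its guesses, together with $v_l$ for every queried test $l$. In instance $j$, the simulation agrees with the real run until test $j$ is queried. So whenever the real run succeeds, this list contains $v_j$. It therefore suffices to treat label-free lists $\mathcal L$ of size at most $2\theta^{-\varepsilon/3}$.

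**Change of measure.** Let $P_j$ be the row law in instance $j$, and let $P_0=\mathrm{Bernoulli}(\theta)^{\otimes M}$. Then
$$\frac{P_j(w)}{P_0(w)}=\begin{cases}1&\text{if }w_j=0,\\ 1/\rho'&\text{if }w=v_j,\\ 0&\text{otherwise.}\end{cases}$$
So the likelihood ratio of the whole matrix is at most $(1/\rho')^{n(v_j)}$. For any $t>0$,
$$\Pr\nolimits_j(v_j\in\mathcal L)\le\Pr\big(\mathrm{Bin}(N,\theta)>t\big)+(1/\rho')^{t}\,\Pr\nolimits_0(v_j\in\mathcal L).$$

Take $t=(1-\varepsilon/2)\ln(1/\theta)/H$. The first term tends to 0 by Chebyshev's inequality. Moreover,
$$\ln(1/\rho')\le\frac{H+\theta}{1-\theta}=(1+o(1))H,$$
so $(1/\rho')^t\le\theta^{-1+\varepsilon/2-o(1)}$.

Now average over $j$ and use $M\ge H_0/\theta$. The average of the second term is at most
$$\theta^{-1+\varepsilon/2-o(1)}\cdot\frac{2\theta^{-\varepsilon/3}}{M}\le\theta^{\varepsilon/6-o(1)}\to0 .$$
Some instance has success probability at most the average. $\square$

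### A.8 Proof of Theorem 3

In both parts $N\theta\ge2m$, so Chernoff's bound gives $\Pr(\mathrm{Bin}(N,\theta)<m)\le\exp(-N\theta/8)$.

(a) Put $\gamma=1-\rho$. The hypothesis gives $N\ge7$ and $N\ge4096\ln N/\gamma^2$, so $16\xi\le\gamma/2$. Take $u=1-\gamma/6$, which satisfies $u^3\ge1-\gamma/2\ge\rho+16\xi$.

By Lemma 3.4(i), $(m-1)R\ge42\ln N$. Also $N\theta/8\ge512\ln N$. Theorem 1 bounds the failure probability by $N^{-512}+14N^{-2}+4N^{-41}\le15N^{-2}$.

(b) Here $\xi=\theta^{1/2-o(1)}$, so $u=\theta^{\tau/8}$ is admissible for small $\theta$. Since $\theta^\tau\le u^2$, Lemma 3.4(ii) with $s=1$ gives $R\ge(\tau/8)\ln(1/\theta)-\ln4$.

The third term of Theorem 1 is then at most $4^mN\theta^2$, which tends to 0. The second term also tends to 0, and the first is at most $\delta/2$. $\square$

### A.9 Proof of Theorem 4

Choose $d$ with $2^{-d}\le\rho$. Let $\nu$ be the law of $(0,1,W)$ with $W$ uniform on $\{0,1\}^d$, and let
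$$P=\theta\,\delta_{\mathbf 0}+\theta\,\delta_{\mathbf 1}+(1-2\theta)\,\nu .$$
All atoms of $P$ are at most $\rho$.

Take $y$ to be either $\mathbf 0$ or $\mathbf 1$. Then $Q(y)=0$, and $Q$ is a mixture of the product law $\nu$ and a point mass at the vector that errs on every test.

The complement of a $y$-closed event is either empty or contains that vector. Complementing two events does not change their covariance. So the computation in (3), applied to the complements, shows that $Q$ satisfies (1). Both choices of $y$ therefore give instances of $\mathcal P(\theta,\rho,0)$ with the same $P$. $\square$

### A.10 Proof of Theorem 5

For $T\subseteq[M]$, let $\chi_T(w)=(-1)^{\sum_{j\in T}w_j}$. Choose distinct vectors $z_1,\dots,z_A$ and put
$$\varphi_l(w)=\sum_{1\le|T|\le3}\chi_T(z_l)\chi_T(w).$$
Then $|\varphi_l|\le M^3$. Under the uniform law, $\varphi_l$ has mean 0 and second moment at most $M^3$.

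Define
$$P_0(w)=\theta\sum_{l=1}^A\mathbf 1\{w=z_l\}+2^{-M}\Big(1-A\theta-\theta\sum_{l=1}^A\varphi_l(w)\Big),\qquad P_j(w)=P_0(w)+2^{-M}\theta\,\varphi_j(w).$$
Since $A\theta M^3\le1/4$, the coefficient of $2^{-M}$ lies in $[1/2,5/4]$, both for $P_0$ and for each $P_j$. So these are probability laws.

Instance $j$ has $y=z_j$ and $Q_j=(P_j-\theta\delta_{z_j})/(1-\theta)$. By orthogonality, $\mathbb E_{Q_j}\chi_T=0$ whenever $1\le|T|\le3$. Hence any three coordinates are independent fair bits under $Q_j$. As $2^{-M}\le\theta^2$, we also have $\rho,\eta\le2\theta$.

The chi-squared divergence satisfies
$$\sum_w\frac{(P_j(w)-P_0(w))^2}{P_0(w)}\le2\theta^2M^3 .$$
Let $\mathcal L$ be the returned list. By the Cauchy–Schwarz inequality and $N\le\theta^{-2}/M^3$,
$$\Pr\nolimits_j(z_j\in\mathcal L)\le(1+2\theta^2M^3)^{N/2}\sqrt{\Pr\nolimits_0(z_j\in\mathcal L)}\le3\sqrt{\Pr\nolimits_0(z_j\in\mathcal L)} .$$
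By concavity, the average over $j$ is at most $3\sqrt{L/A}$. $\square$

### A.11 Proof of Theorem 6

Choose $d$ with $2\theta\le2^{-d}<4\theta$, and let $T$ be a large integer. Use the following tests.

| Number of tests | Status | Outcome for an incorrect solution |
|---|---|---|
| $T$ | correct | passes |
| $T$ | correct | fails |
| $2T$ | incorrect | passes |
| $T$ | incorrect | fails |
| $d$ | incorrect | independent fair coins |

The errors have a product law and $Q(y)=0$. There are $2^d>1/(4\theta)$ incorrect patterns $z$, each with $\theta<P(z)<4\theta$. So the instance lies in $\mathcal P(\theta,4\theta,0)$.

Each $z$ passes at least $3T$ tests, while $y$ passes $2T$. Each $z$ is also more probable than $y$. The strong law of large numbers settles MaxPass, MBR-exec and CodeT.

For $\mathcal B^4$, let $h$ be the binary entropy in nats. Let $p_1(a)$ and $p_0(a)$ be the mean pass rates of rows other than $a$ on the tests that $a$ passes and fails. By Stirling's formula, the logarithm of the score of $a$, divided by $N$, converges almost surely to
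$$f(a)=-h(P(a))-(1-P(a))\big[\,|a|\,h(p_1(a))+(M-|a|)\,h(p_0(a))\,\big].$$
This limit does not depend on the hyperparameters.

Since $p_1(y)=1/2$, we have $f(y)\le-(1-\theta)\,2T\ln2<-1.3\,T$.

For an incorrect pattern $z$, put $\theta'=\theta/(1-P(z))$, which is at most $1/16$. As $T\to\infty$, $p_1(z)\to1-2\theta'/3$ and $p_0(z)\to\theta'/2$. Hence
$$f(z)\ge-\big(3h(1/24)+2h(1/32)+o(1)\big)\,T>-T$$
for large $T$, because $3h(1/24)+2h(1/32)<0.8$. Every incorrect pattern therefore eventually outscores $y$. $\square$

## References

[1] M. Chen, Z. Liu, H. Tao, Y. Hong, D. Lo, X. Xia, J. Sun. $\mathcal B^4$: Towards optimal assessment of plausible code solutions with plausible tests. ASE 2024. arXiv:2409.08692.

[2] B. Chen et al. CodeT: Code generation with generated tests. ICLR 2023.

[3] F. Shi, D. Fried, M. Ghazvininejad, L. Zettlemoyer, S. I. Wang. Natural language to code translation with execution. EMNLP 2022.

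[4] Y. Li et al. Competition-level code generation with AlphaCode. *Science* 378, 2022.

[5] H. Sun et al. ACES: Who tests the tests? Leave-one-out AUC consistency for code generation. arXiv:2604.03922, 2026.

[6] J. Lee et al. FUSE: Ensembling verifiers with zero labeled data. arXiv:2604.18547, 2026.

[7] A. Jaffe, B. Nadler, Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. AISTATS 2015.

[8] A. Jaffe, E. Fetaya, B. Nadler, T. Jiang, Y. Kluger. Unsupervised ensemble learning with dependent classifiers. AISTATS 2016.

[9] N. Menet, M. Hersche, A. Krause, A. Rahimi. A theoretical analysis of test-driven code generation. arXiv:2602.06098, 2026.

[10] Y. Cai. When exact inference changes code selection: A decision-theoretic analysis of B4. arXiv:2611.23306, 2026.

[11] J. D. Esary, F. Proschan, D. W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.* 38, 1967.

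[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[13] A. P. Dawid, A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28, 1979.

[14] W. H. Batchelder, A. K. Romney. Test theory without an answer key. *Psychometrika* 53, 1988.

[15] P. Awasthi, A. Blum, N. Haghtalab, Y. Mansour. Efficient PAC learning from the crowd. COLT 2017.

[16] D. Prelec, H. S. Seung, J. McCoy. A solution to the single-question crowd wisdom problem. *Nature* 541, 2017.

[17] C. M. Fortuin, P. W. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 1971.

[18] D. E. Eckhardt, L. D. Lee. A theoretical basis for the analysis of multiversion software subject to coincident errors. *IEEE Trans. Softw. Eng.* 11, 1985.

[19] J. C. Knight, N. G. Leveson. An experimental evaluation of the assumption of independence in multiversion programming. *IEEE Trans. Softw. Eng.* 12, 1986.

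[20] P. W. Holland, P. R. Rosenbaum. Conditional association and unidimensionality in monotone latent variable models. *Ann. Statist.* 14, 1986.

[21] S. Karlin, Y. Rinott. Total positivity properties of absolute value multinormal variables with applications to confidence interval estimates and related probabilistic inequalities. *Ann. Statist.* 9, 1981.

[22] C. M. Newman, A. L. Wright. An invariance principle for certain dependent sequences. *Ann. Probab.* 9, 1981.
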